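# Noise-Free Privacy of Quantum and Quantum-Inspired Recommendation Algorithms under Repeated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum recommendation algorithm of Kerenidis and Prakash and its quantum-inspired counterpart sample items from the truncated SVD of a binary rating matrix. Li, Ying and Guan proposed that the randomness of this sampling makes one query private. We ask what remains when so many queries are made that this randomness averages out.

Consider a database with about $n$ users and items, drawn from a low-rank preference model with large groups of like users and like items. For every $\gamma>0$ there is $c>0$ such that $\exp(n^c)$ adaptive queries are *jointly* $(n^{-1/2+\gamma},\exp(-n^c))$-private for each rating. The probability is over the draw of the database, and no noise is added. The exponent $1/2$ is optimal, and the guarantee holds even if the adversary receives the quantum states. The proof shows, by induction on precision, that a changed rating can be offset by changing a few others while the truncated SVD moves by at most $\exp(-n^c)$. The database must stay fixed: after one user adds one rating, polynomially many queries can recover almost all of that user's earlier ratings.

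## 1 Introduction

The recommendation algorithm of Kerenidis and Prakash [1] is a central example of quantum machine learning, and Tang's classical counterpart [2] started the study of dequantization. Given a binary rating matrix $T$ and a user $i$, both algorithms aim to return item $j$ with probability proportional to $(T_{\le k})_{ij}^2$, where $T_{\le k}$ is the rank-$k$ truncated SVD.

Li, Ying and Guan [3] proposed that these algorithms are private without injected noise, because measurement is already random. They state a guarantee with $\varepsilon=O(\sqrt{k/n})$ for one invocation and leave repeated queries to composition and rate limiting. Repetition does defeat measurement randomness, since $R$ queries reveal each output probability to accuracy about $R^{-1/2}$.

Their model contains a second source of randomness. The database is itself a random sample of the users' preferences. It is drawn once, so repeated queries cannot average it away. This suggests the question:

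> *Once measurement randomness has been averaged out, does the truncated SVD of a sampled binary database still hide each rating?*

The matrix $T_{\le k}$ is a deterministic function of finitely many bits, and its low-order digits could encode them. We show that, up to very high precision, they do not.

**Theorem 1 (Main Result Preview, Informal).** *Let $T$ be sampled from a low-rank model with large groups of like users and like items. For every $\gamma>0$ there is $c>0$ such that the whole transcript of $\exp(n^c)$ queries is $(n^{-1/2+\gamma},\exp(-n^c))$-private for each rating. If the adversary also knows every rating outside a $B\times B$ block of like users and items around the target, the same holds with $\varepsilon=n^\gamma/\sqrt B$.*

**Technical challenge and our technique.** Adding a small matrix $D$ to $T$ preserves $T_{\le k}$ if $D$ annihilates the leading singular vectors on both sides. To hide a rating we need many *integer* matrices that nearly do so. Their existence depends on the fine digits of the singular vectors, which in turn depend on the ratings we want to change. We break this circle by induction on precision. Knowing the singular vectors at one precision lets us design changes whose effect is controlled at a polynomially finer precision. Those changes show that the next digits are random too.

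**Comparison to earlier guarantees.** Private low-rank approximation [8–10] permits unlimited queries by injecting noise. For the unmodified algorithms, a guarantee against an adversary who knows all other ratings can last for only polynomially many queries (Proposition 4). We pass this barrier by using the adversary's uncertainty about other ratings, as in noiseless privacy [5–7].

Our contributions are as follows.

1. **Privacy that does not accumulate.** We prove a noise-free guarantee for $\exp(n^c)$ queries, with negligible $\delta$ and the optimal exponent in $\varepsilon$.
2. **Fine-scale randomness of singular vectors.** Small sets of leading singular vector coordinates, together with the matrix entries they index, are dominated by an independent model down to precision $\exp(-n^c)$.
3. **A separation between fixed and updated databases.** One new rating can make a polynomial-query reconstruction attack possible.

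**Organization of the paper.** Sections 2–4 give the data model, algorithms and threat model. Section 5 develops the tools, and Section 6 proves the main result. Sections 7 and 8 cover limitations and related work. Appendix A contains the deferred proofs.

## 2 Preliminaries

### 2.1 Quantum Computation

A nonzero vector $x$ is encoded by the state with amplitudes $x/|x|$. Measuring it returns $j$ with probability $x_j^2/|x|^2$. Trace distance between pure states is at most Euclidean distance, so a hybrid argument gives the following.

**Fact 1.** *Suppose the rows of $A$ have norm at least $1$ and $|A-A'|\le\eta<1$. An algorithm that adaptively requests $R$ row states accepts on $A$ and on $A'$ with probabilities differing by at most $2R\eta$.*

### 2.2 Linear Algebra

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $X_i$ for row $i$ of $X$. Vectors in $\mathbb R^k$ are rows. A *line* of a matrix is a row or a column. A matrix is *balanced* if every line sums to zero. We put $F(X)=X_{\le k}$.

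The letter $G$ denotes a fresh standard Gaussian array, used only in the analysis, and $\varphi_\eta$ is the density of $\eta G$. If $|y-w|\le\alpha\eta$ and $|w-w'|\le\theta\eta$, then
$$\varphi_\eta(y-w)\le e^{\alpha\theta+\theta^2/2}\,\varphi_\eta(y-w').\tag{1}$$

### 2.3 Recommendation Problem

The database $T\in\{0,1\}^{m\times n}$ has independent entries with means $M_{ij}$. Fix a parameter $2\le\kappa=n^{o(1)}$ and a target entry $(p,q)$.

**The Low Rank Assumption.** We have $n/\kappa\le m\le\kappa n$. The matrix $M$ has entries in $[1/\kappa,1-1/\kappa]$, rank $k\le\kappa$, and $\sigma_k(M)\ge n/\kappa$.

**The Crowd Assumption.** The set $\mathcal I$ of rows of $M$ equal to row $p$, and the set $\mathcal J$ of columns equal to column $q$, each have at least $n/\kappa$ elements.

If users and items fall into polylogarithmically many groups of comparable size, every entry satisfies the second assumption. A *block of size $S$* is a set $I\times J\subseteq\mathcal I\times\mathcal J$ with $|I|=|J|=S$. All its entries have mean $\pi=M_{pq}$.

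Throughout, $n$ is sufficiently large, and $\lesssim$ and $\tilde O$ hide factors $(\kappa\log n)^{O(1)}$. Write $M=\Psi\Sigma\Phi^T$ for the compact SVD. The rows of $\Psi=M\Phi\Sigma^{-1}$ and $\Phi=M^T\Psi\Sigma^{-1}$ have norm $\tilde O(n^{-1/2})$, so $M$ is incoherent. These rows are constant on $\mathcal I$ and on $\mathcal J$, respectively.

### 2.4 Differential Privacy

We use the inequality of differential privacy [4] in its noiseless form [5–7].

**Definition 1.** An adversary's view is *$(\varepsilon,\delta)$-private for $T_{pq}$* if every test of the view satisfies, for $\chi\in\{0,1\}$,
$$\Pr[\text{accept}\mid T_{pq}=\chi]\le e^\varepsilon\Pr[\text{accept}\mid T_{pq}=1-\chi]+\delta .$$
The probabilities include the draw of the other entries of $T$.

## 3 Quantum and Quantum-Inspired Recommendation Algorithms

We use the idealized algorithms of [3]. On input $i$, the quantum algorithm prepares the state of $F(T)_i$ and measures it. The quantum-inspired algorithm samples the same distribution classically. The cutoff $k$ is the rank of $M$.

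## 4 Threat Model

**Recommendation service.** The server draws $T$ once and answers all queries from it.

**Adversary.** The adversary knows $M$ and has unlimited computing power. It makes $R$ adaptive queries about any users, and may receive the unmeasured states. This covers both algorithms.

**Side information.** The adversary is also given every entry of $T$ outside a fixed block of size $B$ containing $(p,q)$.

## 5 Perturbation and Switching Methods for SVD

Fix $\gamma\in(0,1/2)$, and let $a>0$ be sufficiently small in terms of $\gamma$. Put
$$L=\lceil n^a\rceil,\qquad \zeta=e^{-2L},\qquad \delta_0=\exp(-L^{3/2}).$$
Hidden factors are $L^{o(1)}$. An event is *rare* if its probability is at most $\exp(-L^{2-o(1)})$.

### 5.1 Changes That the Truncated SVD Does Not See

Put $U(X)=F(X)\Phi$ and $V(X)=F(X)^T\Psi$, and stack them into $W(X)=(U,V)$. Thus $W$ assigns a vector $u_i$ or $v_j$ in $\mathbb R^k$ to each line. The *centres* $u^\circ,v^\circ$ are the vectors that $W(M)$ assigns to row $p$ and column $q$. Both have norm $\gtrsim\sqrt n$. Define
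$$\Lambda_W(D)=(DV,\;D^TU).$$
Let $\Pi(X)$ be the projection onto the row space of $F(X)$.

**Lemma 1.** *Let $\|X-M\|\le\nu$, where $\sqrt n\le\nu\le n^{0.6}$.*

*(a) $\Pi(X)\Phi=\Phi+(I-\Phi\Phi^T)(X-M)^T\Psi\Sigma^{-1}+\tilde O(\nu^2/n^2)$.*

*(b) If $X$ has entries in $[0,1]$, the derivative $\partial\Pi$ in any one entry satisfies $|\partial\Pi|\lesssim n^{-3/2}$ and $|X_i(\partial\Pi)\Phi|\lesssim\nu/n^2$ for every $i$.*

*(c) If $\|D\|\le\nu$ and $\varrho=|\Lambda_{W(X)}(D)|$, then $|F(X+D)-F(X)|\lesssim\varrho/n$ and*
$$W(X+D)-W(X)=\Lambda_{W(X)}(D)\Sigma^{-1}+\tilde O(\varrho\nu/n^2).$$

Call $T$ *typical* if it satisfies three conditions:

- $\|T-M\|\le\nu_0=C\sqrt{m+n}$, for a suitable absolute constant $C$;
- each row of $W(T)-W(M)$ has norm at most $L$;
- each row of $W(T)-(T\Phi,T^T\Psi)$ has norm at most $L^2/\sqrt n$.

Appendix A.1 proves Lemma 1 and shows that atypicality is rare.

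**Fact 2.** *If $T$ is typical, $D$ is a $\{0,\pm1\}$ matrix on a block of size $S\le n^{0.001}$, and $|\Lambda_{W(T)}(D)|\le1$, then $D$ is balanced.*

Indeed, $(DV)_i$ is within $SL=o(|v^\circ|)$ of $v^\circ$ times the sum of row $i$. Columns are analogous.

### 5.2 Shifts of Random Sums

For a random vector $X$ of dimension at most $n/8$, let
$$d_X^\eta(r)=\mathrm{TV}(X+\eta G,\;X+\eta G+r).$$
This is even and subadditive in $r$, and is at most $|r|/\eta$. It does not increase when an independent vector is added to $X$. We use two coupling facts.

**(C1)** If $X=X(z)$, two copies $z^0,z^1$ of $z$ can be coupled so that $|X(z^1)-X(z^0)-r|\le n\eta$, except with probability $d_X^\eta(r)+1/n$. To see this, take a maximal coupling and bound the two Gaussians by Chebyshev's inequality.

**(C2)** If $X=X_1+X_2$ with independent summands, and $(X_1,X_1')$ couples two copies of $X_1$, then $d^\eta_X(r)\le\mathbb E\,d^\eta_{X_2}(X_1'-X_1-r)$. This follows by conditioning on the pair.

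**Lemma 2.** *Let $X=\sum_eb_ea_e\in\mathbb R^{t}$, where the $a_e$ are fixed and the $b_e$ are independent bits with means in $[1/\kappa,1-1/\kappa]$.*

*(a) $\sum_e d^\eta_{X-b_ea_e}(a_e)^2\le\kappa t\ln(1+\sum_e|a_e|^2/\eta^2)$.*

*(b) Let $x_1,x_2,\dots\in\mathbb R^t$ be the rows of a matrix with $t$-th singular value $\sigma>0$. Every $g$ can be written as $g'+g''$ with*
$$d^\eta_X(g')\le\frac{|g|}{\sigma}\Big(\sum_jd^\eta_X(x_j)^2\Big)^{1/2},\qquad |g''|\le t\max_j|x_j|.$$

**Proof.** (a) By Pinsker's inequality, term $e$ is at most $\kappa I(b_e;X+\eta G)$. By independence, these mutual informations sum to at most $I(X;X+\eta G)$. Apply the Gaussian channel capacity bound.

(b) Minimize $\sum_j|c_j|d_X^\eta(x_j)$ subject to $\sum_jc_jx_j=g$. The least-norm solution bounds the optimum as claimed. An optimal basic solution has at most $t$ nonzero coefficients. Round them toward zero to obtain $g'$. ∎

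### 5.3 An Ideal Model

**Definition 2.** A law $\mu$ on $\mathbb R^k$ is *admissible with centre $w^\circ$* if:

1. $\xi\sim\mu$ satisfies $\mathbb E|\xi-w^\circ|^2\le L^2$ and $\Pr[|\xi-w^\circ|>L]\le1/n$;
2. every $g\in\mathbb R^k$ is a sum of at most $L(1+|g|)$ vectors $r$ with $\mathrm{TV}(\mu,\mu+r)\le1/4$.

An *ideal block* consists of independent Bernoulli$(\pi)$ entries and independent line vectors $Y=(\hat U,\hat V)$. The row vectors $\hat u_i$ share an admissible law with centre $u^\circ$. The column vectors $\hat v_j$ share one with centre $v^\circ$. The entries are independent of $Y$.

**Lemma 3.** *Draw $\xi_1,\dots,\xi_h$ independently from an admissible law with centre $w^\circ$, where $h\le n$. Given them, let $X=\sum_jb_j\xi_j$ with independent Bernoulli$(\pi)$ bits. Let $\theta$ be the supremum of $d_X^{\zeta^2}$ over the targets $g$ and $w^\circ+g$ with $|g|\le2L$. Then $\mathbb E\theta\lesssim L^{5/2}h^{-1/2}$. If $\theta<1/2$, every such target is within $n\zeta^2$ of a $\{0,\pm1\}$ combination of the $\xi_j$.*

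**Proof.** Write $d=d_X^{\zeta^2}$ and $\bar d=\mathbb E_{\xi_0}d(\xi_0)$, for a further sample $\xi_0$. Lemma 2(a), applied to $\xi_0,\dots,\xi_h$, and exchangeability give $\mathbb E\bar d\lesssim\sqrt{L/h}$.

The set $\mathcal C=\{d\le4\bar d\}$ has measure at least $3/4$. If $\mathrm{TV}(\mu,\mu+r)\le1/4$, it meets its translate by $r$, so $d(r)\le8\bar d$. It also contains a point within $L$ of $w^\circ$. Admissibility and subadditivity now give $\theta=O(L^2\bar d)$. The last claim follows from (C1). ∎

A *gadget at $(p,q)$* with parameter $\Delta$ uses $\Delta^{24}$ helper rows $I_1$ and as many helper columns $J_1$. Choose $I_0\subseteq I_1$ and $J_0\subseteq J_1$ of size $h=\Delta^5$. The gadget's entries $z$ lie in the *core* $I_1\times J_1$ and the two *arms* $\{p\}\times J_0$ and $I_0\times\{q\}$. Given $Y$, its statistic is $X=\Lambda_Y(z)$.

**Lemma 4.** *Let $L^2\le\Delta\le n^{0.01}$. Fix $\hat u_p,\hat v_q$ within $2L$ of their centres, and draw everything else as in an ideal block. Let $x^*\in\{0,\pm1\}^{I_0}$ minimize $|\hat u_p-x^{*T}\hat U|$. If*
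$$r=\Lambda_Y(e_pe_q^T)\quad\text{or}\quad r=((e_p-x^*)g,\,0)\ \text{ with }|g|\le1,$$
*then $\mathbb E\,d_X^\zeta(r)\lesssim\Delta^{-5/4}$.*

**Proof.** Let $X_2$ be the contribution of the core. Lemma 2(a) and exchangeability give
$$\mathbb E\sum_{(i,j)\in I_0\times J_0}d^\zeta_{X_2}\big(\Lambda_Y(e_ie_j^T)\big)\lesssim h^2\sqrt{L/\Delta^{24}}\le\Delta^{-7/4}.\tag{2}$$
By subadditivity, this sum bounds $d^\zeta_{X_2}(\Lambda_Y(xy^T))$ for all $x\in\{0,\pm1\}^{I_0}$ and $y\in\{0,\pm1\}^{J_0}$.

For the first choice of $r$, use Lemma 3 and (C1) to couple two copies of each arm. Their differences $x,y$ satisfy $x^T\hat U\approx\hat u_p$ and $y^T\hat V\approx\hat v_q$ to within $n\zeta^2$. The failure probability is $\lesssim L^{5/2}h^{-1/2}\le\Delta^{-5/4}$. Now
$$e_py^T+xe_q^T-e_pe_q^T=xy^T-(e_p-x)(e_q-y)^T.$$
The image of the last term under $\Lambda_Y$ has norm at most $n^2\zeta^2$. Apply (C2) and (2).

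For the second choice, couple the row arm so that $y^T\hat V\approx g$, and leave the other arm unchanged. Lemma 3 also gives $x^{*T}\hat U\approx\hat u_p$, with the same tolerance and failure bound. Then $\Lambda_Y(e_py^T)-r$ is within $n^2\zeta^2$ of $\Lambda_Y(x^*y^T)$, and we conclude as before. ∎

We also need to absorb large matrices whose statistic is small. Given at most $L$ *special* rows and at most $L$ special columns, add helper lines to form a *hub* of size $L^7$. A *compound gadget* consists of one gadget at each entry of the hub, with disjoint new helper lines.

**Lemma 5.** *Let $L^{77}\le\Delta\le n^{0.01}$. Fix the special line vectors within $2L$ of their centres, and draw the rest of a compound gadget ideally. Let $A$ be a balanced integer matrix on the special rows and columns, with $|A|\le n$ and $|\Lambda_Y(A)|\le1$. Then the statistic $X$ of the compound gadget satisfies $\mathbb E\,d_X^\zeta(\Lambda_Y(A))=o(1)$.*

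The proof is in Appendix A.2.

### 5.4 Switching in the Real Database

**Definition 3.** The property $\mathsf{Gen}(S,\eta,\delta)$ holds if, for every block $I\times J$ of size $S$ and every measurable $f$ with values in $[0,1]$,
$$\mathbb E f\big(W_{IJ}(T)+\eta G,\;T_{IJ}\big)\le3\sup_{\text{ideal blocks}}\mathbb E f(Y,z)+\delta .$$
Here $W_{IJ}$ lists the vectors of the block's $2S$ lines.

A *switch of cost $\varepsilon$* is a random binary matrix $T'$, generated from $T$, together with an event $\mathcal E$ such that
$$\Pr[T'=A,\ \mathcal E]\le e^\varepsilon\Pr[T=A]\quad\text{for all }A.\tag{3}$$

**Lemma 6.** *Let $\Delta\ge L^{77}$ be an integer, $S=\Delta^{26}\le n^{0.001}$, and $e^{-L}/n\le\eta\le1$. Assume $\mathsf{Gen}(S,\eta,\delta)$. Let $N\ge L$ be a power of two. Inside any block of size $S$ there are switches of cost $6\ln N/N$ of the following two kinds.*

*(a) **Correction.** Let $N\le\sqrt n$ and $\eta\le1/n$. Let $D_0$ be a balanced $\{0,\pm1\}$ matrix on a subblock with at most $L$ rows and $L$ columns. Let $\mathcal P$ be the event that $T+D_0$ is binary and $|\Lambda_{W(T)}(D_0)|\le1/(2N)$. Then $\Pr[\mathcal P\setminus\mathcal E]\le\delta+\delta_0$. On $\mathcal E$, the matrix $T'-T$ is balanced, agrees with $D_0$ on the subblock, and satisfies $|F(T')-F(T)|\le\eta$.*

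*(b) **Shift.** Let $N\le n^{0.01}$, let $i$ be a line of the block, and let $N|g|\le\min\{\Delta,n^{0.7}\eta\}$. Then $\Pr[\mathcal E^c]\le\delta+\delta_0$. On $\mathcal E$, the restriction of $W(T')-W(T)-e_ig\Sigma^{-1}$ to line $i$ and the lines missing the block has norm at most $n^{-3/4}\eta$.*

**Proof.** In (b), we may assume by symmetry that $i$ is row $p$ and that the block contains column $q$. Call these two lines special. In (a), the special lines are those of the subblock.

Draw $Y=W_{IJ}(T)+\eta G$. For each level $0\le\ell<\log_2N$, place $4L^2$ gadgets with disjoint helper lines. Use compound gadgets in (a) and gadgets at $(p,q)$ in (b). They fit, since each uses at most $\Delta^{25}$ helper rows and columns.

Give gadget $t$ at level $\ell(t)$ the target $2^{\ell(t)}r_t$. Here $r_t=-\Lambda_Y(D_0)$ in (a), and $r_t=((e_p-x_t^*)g,0)$ in (b). Let $\Gamma_t$ be its coupling from (C1), at scale $\zeta$.

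*Extracting bits.* One way to sample a gadget's entries is to draw $(z_t^0,z_t^1)\sim\Gamma_t$ and a fair bit $\beta_t$, and return $z_t^{\beta_t}$. Given $T$ and $Y$, draw the pair and the bit from this procedure, conditioned on its returning the actual entries. If $T_{\rm out}$ denotes the entries outside all gadgets, the joint density is
$$\Pr[T_{\rm out}]\;\varphi_\eta\big(Y-W_{IJ}(T)\big)\prod_t\tfrac12\Gamma_t(z_t^0,z_t^1).\tag{4}$$
The bits enter (4) only through the Gaussian factor.

*The good event.* Call gadget $t$ *live* if $\Lambda_Y(z_t^1-z_t^0)$ is within $n\zeta$ of its target. Call the first $L^2$ live gadgets at each level *active*, and put $\Xi=\sum_{t\text{ active}}2^{\ell(t)}\beta_t$. Let $\mathcal E$ require that:

- $T$ is typical, every row of $G$ has norm at most $L$, and, in (a), $\mathcal P$ holds;
- every level has at least $L^2$ live gadgets, and $\Xi$ lies in the middle half of $[0,L^2(N-1)]$.

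The first requirement puts the special vectors of $Y$ within $2L$ of their centres. In (a), it also gives $N|\Lambda_Y(D_0)|\le1$.

Given such special vectors in an ideal block, gadgets are live independently with probability at least $1/2$. This follows from Lemma 5 in (a), and from Lemma 4 and subadditivity in (b). The bits are independent and fair, so failure of the second requirement is rare by Hoeffding's inequality. Applying $\mathsf{Gen}$ gives the stated probability bounds.

*The switch.* On $\mathcal E$, replace the active bits by a uniformly random assignment with counter $\Xi+1$. In (a), also add $D_0$. This preserves $\Pr[T_{\rm out}]$, because $D_0$ is balanced. Off $\mathcal E$, put $T'=T$.

Let $D=T'-T$ and $W=W(T)$. On $\mathcal E$,
$$|\Lambda_W(D)-\Lambda_Y(D)|\le\|D\|\,\eta|G|\le S^2\eta/2 .$$

In (a), $|\Lambda_Y(D)|\le Sn\zeta$, so $|\Lambda_W(D)|\le S^2\eta$. Lemma 1(c) and Fact 2 give the claims.

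In (b), row $p$ of $\Lambda_W(D)$ is within $S^2\eta$ of $g$. Also, $\Lambda_W(D)$ vanishes on lines missing the block and has norm at most $2Sn^{0.7}\eta$. Lemma 1(c) gives an error $\lesssim Sn^{-0.8}\eta$, as required.

*The cost.* By Lemma 1(c) and (1), the switch decreases the logarithm of the Gaussian factor by at most $\tilde O(S^3/n)$ in (a), and $\tilde O(S^2n^{-0.3})$ in (b). Both are below $\ln N/N$.

Let $c(\xi)$ count the active assignments with counter $\xi$. It is a convolution of indicators of intervals, hence log-concave, and $1\le c\le N^{L^2}$ on its range. In the middle half, concavity gives
$$\left|\ln\frac{c(\xi+1)}{c(\xi)}\right|\le\frac{L^2\ln N}{L^2(N-1)/4}\le\frac{5\ln N}{N}.$$
Each assignment with counter $\xi+1$ receives a $1/c(\xi+1)$ share of the mass of at most $c(\xi)$ assignments. Together with (4), this proves (3). ∎

### 5.5 Induction on Precision

Perturbation theory gives genericity down to precision about $1/n$.

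**Lemma 7.** *If $L\le S\le n^{0.001}$ and $S^{10}/n\le\eta\le1$, then $\mathsf{Gen}(S,\eta,\delta_0)$ holds, with the factor $3$ replaced by $2$.*

The proof is in Appendix A.3. Switching carries us much further.

**Theorem 2.** *Let $s=(L^{77})^{26}$. Then $\mathsf{Gen}(s,\eta,e^{-L})$ holds for some $\eta\in[e^{-L}/n,e^{-L}]$.*

**Proof.** Put $K=n^{0.1}$, $\eta_j=K^{-j}s^{10}/n$ and $\delta_j=K^{\max\{j,0\}}\delta_0$. Lemma 7 gives $\mathsf{Gen}(s,\eta_j,\delta_j)$ for $-4\le j\le0$. We pass from $j\ge0$ to $j+1$ as long as $\eta_j>e^{-L}$. Choose a power of two $N\in[s^2,2s^2)$.

Fix a block $I\times J$ of size $s$, one of its lines $i$, and a vector $w_i$ with $|w_i|\le L\eta_j$. Take a second block that shares only line $i$ with the first. Apply Lemma 6(b) there, with $g=-w_i\Sigma$, at the *coarser* precision $\eta_{j-4}=n^{0.4}\eta_j$.

We check its hypotheses. We have $N|g|\lesssim s^2Ln\eta_j$, so $N|g|\le n^{0.7}\eta_{j-4}$.

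- If $j\ge1$, then $N|g|\le1$. Use $\Delta=L^{77}$ and the induction hypothesis.
- If $j=0$, then $N|g|\le s^{13}$. Use $\Delta=s^{13}$ and Lemma 7 for size $s^{338}\le n^{0.001}$.

The switch leaves $T_{IJ}$ unchanged. It moves $W_{IJ}$ by $-e_iw_i$, with error at most $n^{-1/4}\eta_{j+1}$. By (1) and (3), every $f$ with values in $[0,1]$ satisfies
$$\mathbb Ef(W_{IJ}+\eta_{j+1}G,T_{IJ})\le e^{7\ln N/N}\,\mathbb Ef(W_{IJ}+e_iw_i+\eta_{j+1}G,T_{IJ})+\delta_{j-4}+2\delta_0 .$$

Apply this successively to all $2s$ lines. Then average over $w=(\eta_j^2-\eta_{j+1}^2)^{1/2}G'$, for which a row of norm above $L\eta_j$ is rare. This yields
$$\mathbb Ef(W_{IJ}+\eta_{j+1}G,T_{IJ})\le e^{14s\ln N/N}\,\mathbb Ef(W_{IJ}+\eta_jG,T_{IJ})+O(s\delta_j).$$

The new additive error is $O(s\delta_j)\le\delta_{j+1}$. There are at most $L$ steps, so the factor $2$ grows to at most $2\exp(14Ls\ln N/N)\le3$. At the first $j$ with $\eta_j\le e^{-L}$, we have $\delta_j\le Ke^L\delta_0\le e^{-L}$. ∎

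## 6 Privacy of the Algorithms

### 6.1 Main Result

**Theorem 3 (Main Result).** *For every $\gamma\in(0,1/2)$ there is $c>0$ such that the following holds under the low rank and crowd assumptions, for large $n$. Let an adversary know all entries outside a block of size $B\ge n^{2\gamma}$ containing $(p,q)$. Let it make at most $\exp(n^c)$ adaptive queries, receiving recommendations or row states. Then its view is*
$$\Big(\frac{n^\gamma}{\sqrt B},\ \exp(-n^c)\Big)\text{-private for }T_{pq}.$$

Taking $B=\lceil n/\kappa\rceil$ and decreasing $\gamma$ gives the first claim of Theorem 1.

**Proof.** We flip $T_{pq}$ by a coarse move, chosen among many gadgets. We then remove its residual with Lemma 6(a).

*Coarse gadgets.* Put $\lambda=\lceil n^{a/200}\rceil$. In this step we use Definition 2 and Lemma 4 with $\lambda$ in place of $L$, and $\Delta=\lambda^2$.

Reserve $s$ rows and $s$ columns of the block for the correction. On other lines of the block, place $H=\lfloor Bn^{-\gamma}/\lambda^{48}\rfloor$ gadgets at $(p,q)$, with disjoint helpers. Let $I_c\times J_c$ be the block they span, and let $\Omega$ consist of their entries together with $(p,q)$.

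Put $\eta_c=n^{-1/2+\gamma/2}$, and define a proxy $Y$ for $W$ on these lines by
$$\hat u_p=T_p\Phi+\eta_cG_p,\qquad \hat u_i=u^\circ+\sum_{j:(i,j)\notin\Omega}(T-M)_{ij}\Phi_j+\eta_cG_i\quad(i\ne p).$$
Define the column vectors in the same way. Form couplings, pairs and bits as in Lemma 6, now with target $\Lambda_Y(e_pe_q^T)$ and scale $e^{-2\lambda}$. Let $n_\beta$ count the live gadgets with bit $\beta$.

We claim that, except with probability $\exp(-\lambda^{2-o(1)})$,
$$n_0+n_1\ge H/3,\qquad |n_0-n_1|\le\lambda\sqrt H.\tag{5}$$

Condition on the entries of $(I_c\times J_c)\setminus\Omega$. Outside an event of the stated probability, they shift each helper vector by $\tilde O(\lambda n^{-\gamma/2})$. Without these shifts, the helper vectors are independent, with one law for rows and one for columns. They are also independent of $T_\Omega$.

For the row law $\mu$, apply Lemma 2 to the vectors $\Phi_j$ with $j\notin J_c$, whose $k$-th singular value is at least $1/2$. This gives
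$$\mathrm{TV}(\mu,\mu+g)\lesssim|g|+n^{-\gamma/2}.$$
Together with Hoeffding's inequality, this shows that $\mu$ is admissible. The column law is analogous. The shifts change each gadget's law by only $\tilde O(\lambda^{49}n^{-\gamma/2})=o(1)$.

Suppose first that $\hat u_p,\hat v_q$ are replaced by fixed vectors within $2\lambda$ of their centres. By Lemma 4, gadgets are then live independently with probability at least $1/2$, and the bits are fair. Hoeffding's inequality gives (5).

The actual pair $(\hat u_p,\hat v_q)$ lies in this region except with the stated probability. Given $T$ and the other vectors, its density is at most $\eta_c^{-2k}$. Integrating over the region loses a factor $(4\lambda/\eta_c)^{2k}=\exp(n^{o(1)})$. This proves the claim.

*The two moves.* Suppose $T_{pq}=1$. Suppose also that $T$ is typical, (5) holds, and every row of $G$ has norm at most $\lambda$.

Choose uniformly a live gadget $t$ with bit $0$. Set its bit to $1$ and set $T_{pq}=0$. This adds $D_0=z_t^1-z_t^0-e_pe_q^T$.

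On this gadget's lines, each vector of $Y$ is within $2\lambda\eta_c$ of the corresponding vector of $W(T)$. Hence $|\Lambda_{W(T)}(D_0)|\le L\eta_c$, and $D_0$ is balanced by Fact 2.

Let $N$ be the largest power of two not exceeding $1/(2L\eta_c)$. Pad the gadget's lines with reserved lines to form a block of size $s$. By Theorem 2, we may use the correction switch of Lemma 6(a) for $D_0$. When it succeeds, its result $T'$ satisfies
$$T'_{pq}=0,\qquad |F(T')-F(T)|\le e^{-L},\tag{6}$$
and $T'$ agrees with $T$ on everything the adversary was given. There are at most $n\,3^{\lambda^{97}}$ possible pairs $(t,D_0)$. A union bound shows that the correction fails with probability at most $e^{-L/3}$.

*The cost.* The matrix $T'-T-D_0$ is balanced and vanishes on $\Omega$. Since $\Phi$ and $\Psi$ are constant on the crowds, $Y$ has the same conditional density given $T'$ as given $T$.

Write the joint density of $(T,Y,\text{pairs},\text{bits})$ as $\Pr[T]\,\omega$. Here $\omega$ is the conditional density of $Y$ times $\prod_t\Gamma_t(z_t^0,z_t^1)/(2\Pr[z_t^{\beta_t}])$. Since $z_t^1$ has one more $1$ than $z_t^0$, the old and new weights satisfy $\omega=\omega'\pi/(1-\pi)$.

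A final state can arise from $n_1+1$ choices of $t$, each made with probability $1/n_0$. For each choice, sum over $T$ using (3). The mass arriving at a state is at most its own mass times
$$\frac{\pi}{1-\pi}\cdot\frac{n_1+1}{n_0}\cdot e^{6\ln N/N}.$$
Conditioning on $T_{pq}$ removes the first factor. By (5), the logarithm of the rest is at most
$$O(\lambda/\sqrt H)+6\ln N/N\le n^\gamma/\sqrt B=:\varepsilon .$$

*The queries.* For typical $T$, every row satisfies $|F(T)_i|\ge|u_i|\ge\sqrt n/\kappa-L\ge1$. Fact 1 and (6) therefore give
$$\Pr[\text{accept}\mid T_{pq}=1]\le e^\varepsilon\Pr[\text{accept}\mid T_{pq}=0]+\kappa e^{-\lambda^{2-o(1)}}+2Re^{-L}.$$
Take $c=a/200$. The opposite inequality follows by choosing a live gadget with bit $1$ and reversing the coarse move. ∎

### 6.2 Discussion

**Subsampling as the mechanism.** In [1, 3], $T$ is a subsample of a binary matrix $P$ of true preferences. Suppose $P$ is block diagonal with $k\le\kappa$ all-ones blocks, whose sides lie in $[n/\kappa,n]$. Keep each $1$ with probability $\rho\in[1/\kappa,1-1/\kappa]$.

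Except with probability $\exp(-n^{1-o(1)})$, the matrix $T_{\le k}$ is the direct sum of the blocks' rank-one truncations. Theorem 3 then applies to each block. The law of $T$ under $P$ is a mixture of the two conditional laws in Definition 1, and erasing $P_{pq}$ gives one of them. So the ordinary differential privacy inequality holds for this pair of inputs, with the subsampling counted as the mechanism's randomness.

**Optimality and updates.** One example shows that the exponent is sharp and that the database must stay fixed.

**Proposition 4.** *Let $m=n$, $k=1$ and $M_{ij}=1/2$ for all $i,j$. Consider an adversary with no side information who sees only its own recommendations.*

*(a) If its view after $n^4$ queries is $(\varepsilon,\delta)$-private for $T_{pq}$, then $\varepsilon+\delta=\Omega(1/(\sqrt n\log n))$.*

*(b) Suppose user $p$ changes $T_{pq}$ from $0$ to $1$. With $\lceil n^5\log n\rceil$ queries before the change and as many after it, the adversary recovers a $1-o(1)$ fraction of row $p$, with probability $1-o(1)$.*

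The proof is in Appendix A.4. Without the update, Theorem 3 shows that $\exp(n^c)$ queries recover only a $1/2+o(1)$ fraction of this row in expectation.

## 7 Comparison and Limitations

### 7.1 Comparison of Guarantees

| Work | Randomness used | Entries the adversary may know | Queries | $\varepsilon$ |
|---|---|---|---|---|
| [3], as stated there | Measurement | All others | One | $O(\sqrt{k/n})$ |
| [8–10] | Injected noise | All others | Unlimited | Traded against accuracy |
| Theorem 3 | Draw of the database | All outside a block of size $n/\kappa$ | $\exp(n^c)$ | $n^{-1/2+\gamma}$ |

### 7.2 Limitations

**Privacy notion.** Our guarantee is distributional, and some uncertainty is necessary. Appendix A.4 shows that an adversary who knows all other entries can read the target with $n^4$ queries.

**Data conditions.** We assume independent entries, exactly low-rank means bounded away from $0$ and $1$, and exact crowds.

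**Constants.** The result is asymptotic, and the exponent $c$ from this proof is very small. It gives no numerical guarantee for existing datasets.

**Modeling fidelity.** If each implemented query has total variation error $\xi$, then $(1+e^\varepsilon)R\xi$ must be added to $\delta$. Side channels such as running time are not covered.

## 8 Related Works

**Private recommendation and low-rank approximation.** The closest work is [3], which supplies the algorithmic model and the idea of treating these algorithms as noise-free mechanisms. It also uses the tangent space of low-rank matrices that underlies Lemma 1. We do not use its privacy estimates.

Hardt and Roth [8] and d'Orsi and Novikov [9] reduce the injected noise through incoherence. Fan et al. [10] do so through degree bounds. Blocki et al. [11] obtain privacy from the Gaussian randomness of a sketch. Calandrino et al. [12] attack recommenders by observing changes over time, and Proposition 4(b) is an attack of that kind.

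**Noiseless privacy.** Duan [5], Bhaskar et al. [6] and Bassily et al. [7] derive privacy from the data distribution for statistics such as sums and histograms. We know of no earlier guarantee of this type for the truncated SVD of a binary matrix at superpolynomial precision.

**Random matrices and switching tools.** Lemma 7 is in the tradition of entrywise eigenvector analysis [13]. Absence of arithmetic structure in eigenvectors has been studied through net arguments, for example in [14]. Switchings of binary matrices are classical [15], and extracting fair bits from a coupling follows Mineka [16]. The passage from typical to arbitrary shifts in Lemma 3 is a form of self-correction [17]. Our contribution is to combine these tools across precisions, for constraints that depend on the matrix being switched.

## 9 Conclusion and Future Work

In a low-rank model with crowds, the sampling of the database protects each rating through $\exp(n^c)$ recommendations, with privacy parameter $n^{-1/2+\gamma}$ and no added noise. One update can destroy this protection.

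**Future work.** It remains to determine the true exponent in the number of safe queries, to replace exact crowds by approximate ones, and to protect a user's whole row.

## A Deferred Proofs

### A.1 Proof of Lemma 1 and of Typicality

Write $F=F(X)$, and let $\Pi'$ project onto its column space. By the Weyl and Wedin inequalities, $\sigma_k(X)\gtrsim n$, $\sigma_{k+1}(X)\le\nu$ and $\|F-M\|\le2\nu$. Moreover, $\Pi$ and $\Pi'$ are within $\tilde O(\nu/n)$ of $\Phi\Phi^T$ and $\Psi\Psi^T$.

Let $(\sigma_\alpha,\mathbf u_\alpha,\mathbf v_\alpha)$ be the singular triples of $X$. First-order perturbation of $X^TX$ gives $d\Pi[E]=Q+Q^T$, where
$$Q=\sum_{\alpha\le k<\beta}\frac{\sigma_\alpha\mathbf u_\alpha^TE\mathbf v_\beta+\sigma_\beta\mathbf u_\beta^TE\mathbf v_\alpha}{\sigma_\alpha^2-\sigma_\beta^2}\,\mathbf v_\alpha\mathbf v_\beta^T=F^+E(I-\Pi)+\tilde O\Big(\frac{\nu}{n^2}\big(|\Pi'E|+|E\Pi|\big)\Big).$$

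(a) At $X=M$ the error term vanishes. The contour formula for spectral projections bounds the second derivative of $\Pi$ by $\tilde O(\|E\|^2/n^2)$. Apply Taylor's theorem at $M$.

(b) Take $E=e_je_l^T$. Bounded entries give $|\Pi'e_j|,|\Pi e_l|\lesssim n^{-1/2}$, and hence $|F^+e_j|\lesssim n^{-3/2}$. This proves the first bound. The main terms of $X_i(\partial\Pi)\Phi$ are
$$\Pi'_{ij}\,e_l^T(I-\Pi)\Phi+(X-F)_{il}\,(F^+e_j)^T\Phi .$$
Since $|\Pi'_{ij}|\lesssim1/n$ and $|F_{il}|\lesssim1$, both are $\tilde O(\nu/n^2)$. So is the contribution of the error term.

(c) The matrices $U,V$ are within $2\nu$ of $\Psi\Sigma,\Phi\Sigma$ in operator norm. They therefore span the ranges of $\Pi',\Pi$, with singular values $\gtrsim n$. It follows that $D_\parallel=D\Pi+\Pi'D(I-\Pi)$ has norm $\lesssim\varrho/n$.

Adding $D-D_\parallel=(I-\Pi')D(I-\Pi)$ leaves $F$ unchanged, because the new tail has norm at most $2\nu<\sigma_k(X)$.

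Now add $D_\parallel$ along a segment. Apply the Daleckii–Krein formula [18] to the symmetric dilation of the matrix. The divided differences of truncation are $1$ between two retained eigenvalues, $0$ between two discarded ones, and $1+\tilde O(\nu/n)$ otherwise. The singular subspaces move by $\tilde O(\nu/n)$ along the segment. Hence
$$F(X+D)-F(X)=D_\parallel+\tilde O(\varrho\nu/n^2).$$
Finally,
$$D_\parallel\Phi-DV\Sigma^{-1}=D\Pi(\Phi-V\Sigma^{-1})+\Pi'D(I-\Pi)\Phi=\tilde O(\varrho\nu/n^2).$$
The other half of $W$ is symmetric. ∎

*Typicality.* Put $Z=T-M$. The bound $\|Z\|\le\nu_0$ fails with probability at most $2e^{-n}$ [19, Theorem 4.4.5]. When it holds, part (a) and $M_i(I-\Phi\Phi^T)=0$ give
$$u_i-T_i\Phi=Z_i(I-\Phi\Phi^T)Z^T\Psi\Sigma^{-1}+\tilde O(n^{-1/2}).$$
The part of $Z^T\Psi$ coming from row $i$ contributes $\tilde O(n^{-1/2})$. The rest contributes $Z_i$ times an independent matrix of norm $\tilde O(n^{-1/2})$. By Hoeffding's inequality, it is rare for the total to exceed $L^2/\sqrt n$, or for $|Z_i\Phi|$ to exceed $L/2$. Columns are symmetric, and a union bound finishes the argument. ∎

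### A.2 Proof of Lemma 5

Let $b=L^7$. With probability $1-o(1)$, all hub vectors are within $2L$ of their centres, and Lemma 3 gives $\theta<1/2$ for both the hub's helper rows and its helper columns. Condition on such hub vectors.

For $|g|\le2L$, let $x_g$ be a $\{0,\pm1\}$ vector with $|x_g^T\hat U-g|\le n\zeta^2$. Its entries sum to zero, as in Fact 2. Consequently, the map $x\mapsto x^T\hat U$ on real zero-sum vectors has a right inverse of norm at most $b$. Let $\mathcal U$ be its kernel, and define $\mathcal V$ likewise for columns.

Given a unit vector $e\in\mathcal U$, round $b^4e$ to a zero-sum integer vector $x_0$, moving each entry by at most $1$. Then $x_0^T\hat U=bg$ for some $|g|\le2L$. The zero-sum integer vector $x=x_0-bx_g$ satisfies
$$|x-b^4e|\le b^2,\qquad |x^T\hat U|\le bn\zeta^2.\tag{7}$$
The same construction works for $\mathcal V$.

Suppose $A$ is a balanced integer matrix on the hub, with $|\Lambda_Y(A)|\le2$ and $|A|>b^{10}$. The right inverses show that $A$ is within $4b$ of $\mathcal U\otimes\mathcal V$. So there are unit vectors $e\in\mathcal U$ and $f\in\mathcal V$ with $e^TAf\ge2|A|/b$. The corresponding vectors $x,y$ from (7) satisfy
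$$x^TAy\ge(2b^7-3b^6)|A|\ge b^{17}>|x|^2|y|^2 .$$
Replacing $A$ by $A-xy^T$ therefore decreases the integer $|A|^2$. It preserves balance and changes $\Lambda_Y(A)$ by at most $n^2\zeta^2$.

After at most $n^2$ replacements we reach a matrix $A'$ with $\sum_{ij}|A'_{ij}|\le b^{11}\le\Delta$ and $|\Lambda_Y(A-A')|\le n^4\zeta^2$. Lemma 4 applies to each hub entry through its own gadget. Subadditivity gives
$$\mathbb E\,d_X^\zeta(\Lambda_Y(A))\lesssim\Delta\cdot\Delta^{-5/4}+n^4\zeta=o(1).\qquad∎$$

### A.3 Proof of Lemma 7

Call the entries in rows $I$ or columns $J$ *free*, and condition on all other entries. Let $Z^\circ$ be $T-M$ with the free entries set to zero. We treat the row vectors; the column vectors are symmetric.

Choose at least $n/(3\kappa)$ disjoint pairs in $\mathcal J\setminus J$. The rows of $Z^{\circ T}\Psi$ indexed by $\mathcal J\setminus J$ are independent and subgaussian, with covariance at least $I/(4\kappa)$. By [19, Theorems 4.4.5 and 4.6.1] and Hoeffding's inequality, the following hold outside a rare event:

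- $\|Z^\circ\|\le\nu_0$;
- every row of $Z^{\circ T}\Psi$ has norm at most $L$;
- the differences of these rows over the chosen pairs form a matrix with $k$-th singular value $\gtrsim\sqrt n$.

Fix such an outcome. All expectations below are over the free entries. Whatever their values in $[0,1]$, Lemma 1 applies with $\nu\lesssim\sqrt{Sn}$.

**Linearization.** Put $A=\mathbb E[\Pi(T)\Phi]$. Its rows satisfy $|A_j|\lesssim n^{-1/2}$, and Lemma 1(a) gives
$$A=\Phi+(I-\Phi\Phi^T)Z^{\circ T}\Psi\Sigma^{-1}+\tilde O(S/n).$$
Thus $\sigma_k(A)\ge1/2$. Since $\Phi$ is constant on $\mathcal J$,
$$|A_j-A_{j'}|\lesssim S/n\qquad(j,j'\in\mathcal J),\tag{8}$$
and the differences $A_j-A_{j'}$ over the chosen pairs have $k$-th singular value $\gtrsim n^{-1/2}$.

We use the following consequence of [20, Theorem 2]. For a function $f$ of independent bits and $r\ge2$,
$$\|f-\mathbb Ef\|_{L^r}\le4\sqrt r\,\Big\|\Big(\sum_e(f-f^{e})^2\Big)^{1/2}\Big\|_{L^r},$$
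where $f^e$ is $f$ with bit $e$ flipped. Apply it coordinatewise with $r=L^2$. There are at most $S(m+n)$ free entries, so Lemma 1(b) bounds the $L^r$ norm of $|\Pi\Phi-A|$ by $\tilde O(L\sqrt S/n)$. For this vector-valued bound, apply the inequality to the norm itself and bound its mean by Efron–Stein.

Now put $f_i=u_i-T_iA=T_i(\Pi\Phi-A)$. Flipping a free entry changes $f_i$ by $\tilde O(\sqrt S\,n^{-3/2})$, plus one row of $\Pi\Phi-A$ if the entry lies in row $i$. The moment inequality and Markov's inequality show that it is rare to have $|f_i-\mathbb Ef_i|>S^3/n$. By symmetry, $\bar f=\mathbb Ef_i$ is the same for all $i\in I$.

**Admissibility.** Let $\mu$ be the law of $\bar f+T_iA+\eta G$. Its mean is $\mathbb Eu_i$. This is within $\tilde O(1)$ of $u^\circ$, because $\mathbb E\|T-M\|\lesssim\sqrt n$. Since $|A|^2\le k$, Hoeffding's inequality gives the first admissibility condition.

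Write $d(g)=\mathrm{TV}(\mu,\mu+g)$. Lemma 2(a) gives $\sum_jd(A_j)^2\lesssim1$. Lemma 2(b), applied to the $A_j$, writes any $g$ as $g'+g''$ with $d(g')\lesssim|g|$ and $|g''|\lesssim n^{-1/2}$. Applied to the pair differences, it gives for every $w$
$$d(w)\lesssim\sqrt n\,|w|+S/(n\eta).$$
Split $g$ into $\tilde O(1+|g|)$ equal parts, decompose each part as above, and split each remainder into $\tilde O(1)$ equal parts. All resulting pieces have $d\le1/4$. So $\mu$ is admissible.

**Decoupling from the block.** For each $i\in I$, choose an independent uniform injection $\iota:J\to\mathcal J$. Extend it to a permutation that moves at most $2S$ points of $\mathcal J$. Permute $T_i$ accordingly, to obtain $\tilde T_i$ with $\tilde T_{i,\iota(j)}=T_{ij}$ for $j\in J$. Do the same for the columns in $J$. By (8), $|\tilde T_iA-T_iA|\lesssim S^2/n$.

The row $\tilde T_i$ has the same law as $T_i$ and is independent of $\iota$. Given $\tilde T_i$, row $i$ of $z=T_{IJ}$ is therefore a sample without replacement from its entries in $\mathcal J$. Outside a rare event, the fraction of ones there is $\pi+\tilde O(L/\sqrt n)$. This sample then has density at most $\exp(\tilde O(S^2/\sqrt n))$ relative to independent Bernoulli$(\pi)$ bits.

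Given $z$, the $2S$ permuted lines are independent. By Bayes' rule, on the event above, the joint law of these lines and $z$ is at most $1+o(1)$ times the product of their marginals.

Let $\bar W$ consist of the vectors $\bar f+\tilde T_iA$ and their column analogues. Under the product law, $(\bar W+\eta G,z)$ is an ideal block. Outside a rare event, $|W_{IJ}-\bar W|\le S^4/n$ and $|G|\le S^2$. By (1), replacing $W_{IJ}$ with $\bar W$ costs a factor $\exp(O(S^{-4}))$. Averaging over the conditioned entries proves the lemma. ∎

### A.4 Proof of Proposition 4

Let $T_{pq}=0$ and $T'=T+e_pe_q^T$. Let $v,v'$ be the nonnegative unit leading eigenvectors of $A=T^TT$ and $A'=T'^TT'$. The two recommendation laws are $v_j^2$ and $v_j'^2$.

With probability $1-O(1/n)$, we have $\|T-M\|=O(\sqrt n)$ and every line sum is $n/2+O(\sqrt{n\log n})$. The leading eigenvalues are then $(1/4+O(n^{-1/2}))n^2$, and the others are $O(n)$. The leading left singular vector $u$ is within $O(n^{-1/2})$ of the constant unit vector. Hence $v=T^Tu/\sigma_1$ gives
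$$v_j,\ v_j'=n^{-1/2}+O(\sqrt{\log n}/n)\quad\text{for all }j.$$

Put $y=(A'-A)v'=v_q'T_p^T+(T_pv'+v_q')e_q$. Then $|y|=O(\sqrt n)$ and $v^Ty=1+o(1)$. If $\lambda'$ is the leading eigenvalue of $A'$, we have $(\lambda'I-A)v'=y$. Projecting onto $v^\perp$ and inverting gives
$$\lambda'(v'-v)=y-(v^Ty)v+w,\qquad|w|=O(n^{-1/2}).\tag{9}$$

(a) Equation (9) gives $v_q'-v_q=(2+o(1))n^{-3/2}$. With $n^4$ queries, the square root of the empirical frequency of item $q$ estimates this coordinate with expected error at most $n^{-2}$. An adversary who knows all other entries can therefore distinguish $T$ from $T'$.

An adversary without that knowledge compares the estimate with a uniform threshold in $n^{-1/2}\pm(\log n)/n$. Its acceptance probabilities differ by $\Omega(1/(\sqrt n\log n))$, which proves (a).

(b) For $j\ne q$, equation (9) gives
$$\tfrac14n^{5/2}(v_j'-v_j)=T_{pj}-1+o(1)+w_j',\qquad\sum_jw_j'^2=O(1).$$
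With $R$ queries, the square roots of the empirical frequencies estimate $v$ with expected squared error at most $n/R$. The same holds for $v'$. For $R\ge n^5\log n$, the left-hand sides are thus estimated with total expected squared error $O(n/\log n)$. Thresholding at $-1/2$ recovers all but $o(n)$ entries of row $p$, with probability $1-o(1)$. ∎
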